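# The Integrality Gap of the Kuratowski Relaxation is Θ(log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph on $n$ nodes with nonnegative costs on its edges, or on its nodes, the minimum planarization problem asks for a cheapest set of edges, or nodes, whose removal leaves a planar graph. The polyhedral approach to this problem starts from a linear program with one inequality for every subdivision of $K_5$ or $K_{3,3}$. We prove that the worst-case integrality gap of this relaxation is $\Theta(\log n)$. This holds for edge deletion and for node deletion, with arbitrary costs and arbitrary degrees. For unit costs, an LP value of $k$ guarantees a solution of size $O(k\log(2+k))$, which is best possible. The proof yields a deterministic polynomial time $O(\log n)$-approximation algorithm for both weighted problems. It also yields an $O(\log n)$-approximation algorithm for the minimum planarizing 2-augmentation problem. For that problem, however, we show that the intersection of the planar subgraph polytope and the biconnected spanning subgraph polytope has integrality gap $\Omega(n)$.

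## 1 Introduction

A common way to draw a nonplanar graph begins by deleting as few edges as possible to make it planar. Jünger and Mutzel [JM96] solve this problem by branch and cut, with the Kuratowski inequalities as the basic cutting planes. Mutzel [Mut95] extends the method to the *minimum planarizing 2-augmentation problem* of [JM95], in which a graph is to be made planar and biconnected by the fewest deletions and insertions of edges. The success of such methods depends on how close the LP bound is to the optimum. Graphs of large girth show that it can be too small by a factor $\Omega(\log n)$. We show that nothing worse can happen.

Published approximation algorithms for planarization follow a different route. For graphs of bounded degree, see Chuzhoy, Makarychev and Sidiropoulos [CMS11] and Chekuri and Sidiropoulos [CS18]. For node deletion with unit costs and maximum degree $\Delta$, Kawarabayashi and Sidiropoulos [KS19] obtain the ratio $\Delta^{O(1)}\log^{3.5}n$. Without a degree bound, their randomized algorithms [KS17] achieve the ratio $O(\log^{32}n)$ in quasi-polynomial time and $O(n^{\alpha})$, for fixed $\alpha>0$, in polynomial time. Jansen and Włodarczyk [JW22] replace $n$ by the optimum value in the last two ratios. Our algorithm has ratio $O(\log n)$, is deterministic and polynomial, and allows arbitrary costs and degrees.

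We read an LP solution as a length function under which every short subgraph is planar. We then build an embedding by inserting one path at a time, as in the planarity test of Demoucron, Malgrange and Pertuiset [DMP64], and make cheap cuts between insertions. A constant number of insertions halves the LP weight of every remaining piece. The logarithmic parts of the cutting costs telescope over the whole recursion.

Several ingredients are borrowed. Region growing is due to Leighton and Rao [LR99] and to Garg, Vazirani and Yannakakis [GVY96]. Its usual recursive form loses a factor $\log\log n$ [Sey95, ENRS00]. We avoid this loss by combining a telescoping sum, in the spirit of [FRT04], with the annulus argument of Klein, Plotkin and Rao [KPR93]. Lemma 5 is a circle graph version of an argument of Fujiwara and Papasoglu [FP21]. Lemma 9 is modelled on the separator constructions in [AST90, PRS94], and Lemma 10 on the potentials used for shortest disjoint paths [Suu74].

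Section 2 states the main theorem and gives lower bounds. Sections 3 to 5 prove the upper bound, and Section 6 turns the proof into an algorithm. Section 7 treats planarizing augmentation.

## 2 The Kuratowski Relaxation

The *elements* of a graph $G=(V,E)$ are either its edges or its nodes, and they have costs $c\ge0$. Let $\tau$ be the least cost of a set of elements whose removal makes $G$ planar. For a set or subgraph $K$, let $y(K)$ denote the sum of $y$ over its elements. Let $\tau^*$ be the value of

$$
\begin{array}{lll}
\text{minimize} & c^Ty &\\
\text{subject to} & y(K)\ge 1 \quad\text{for all subdivisions } K\subseteq G \text{ of } K_5 \text{ or } K_{3,3}, & \qquad(1)\\
& 0\le y\le 1. &\qquad(2)
\end{array}
$$

For edges, the substitution $x=1-y$ gives the relaxation in [JM96, Mut95].

**Theorem 1** *There is an absolute constant $\gamma$ with the following property. If $y$ satisfies (1) and (2), then the support of $y$ contains a set $S$ such that $G-S$ is planar and*
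$$c(S)\le \gamma\,\log\big(2+y(G)\big)\;c^Ty .$$
*In particular $\tau=O(\log n)\,\tau^*$. For unit costs, $\tau=O(\tau^*\log(2+\tau^*))$.*

By LP duality, $\tau^*$ is the largest value of a fractional packing of Kuratowski subgraphs. So the last statement is a fractional Erdős–Pósa theorem. Part (a) of the next theorem, which is the standard girth argument, shows that both bounds are tight. Part (b) shows that most of the gap already occurs at bounded treewidth.

**Theorem 2** *(a) For both kinds of elements, there are arbitrarily large cubic graphs with unit costs and $\tau/\tau^*=\Omega(\log n)$.*

*(b) There are arbitrarily large graphs of treewidth at most 4 with edge costs such that $\tau/\tau^*=\Omega(\log n/\log\log n)$.*

*Proof.* (a) Take a cubic graph of girth $g=\Omega(\log n)$, $g\ge10$ [ES63]. The vector $y\equiv1/g$ is feasible, so $\tau^*\le 3n/(2g)$. By Euler's formula a planar subgraph has at most $5n/4$ edges. Hence at least $n/4$ edges, or $n/12$ nodes, must be removed.

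(b) Let $N\ge4$ be even, and let $G_0$ be one *light* edge whose ends are its terminals. To build $G_{j+1}$, take a cycle of length $N$ and two terminals $a,b$. Join the nodes of the cycle alternately to $a$ and $b$ by *heavy* edges, and replace each cycle edge by a copy of $G_j$. Let $H_j$ be $G_j$ plus a heavy edge between its terminals. It has treewidth at most 4, $O(N^j)$ nodes and $N^j$ light edges. Light edges cost 1, and a heavy edge costs more than all light edges together.

The heavy edges of $G_j$ form two trees, one at each terminal, and every light edge joins these trees. A subgraph of $H_{j+1}$ with fewer than $N$ light edges has none in some copy of $G_j$, so the cycle is broken. By induction such a subgraph is planar. Thus $\tau^*(H_j)\le N^{j-1}$.

A planar subgraph of $H_{j+1}$ containing all heavy edges has no light edge in some copy of $G_j$, as otherwise it has a $K_{3,3}$ minor. The terminals of each copy are joined by a heavy path outside that copy. By induction, at most $(N-1)^{j+1}$ light edges survive. Hence $\tau(H_N)\ge N^N/2$, and the gap is at least $N/2$. □

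It suffices to prove Theorem 1 for nodes. For edges, subdivide each edge by a node that takes over its cost and its $y$-value, and give the original nodes the value 0.

From now on we call $y_v$ the *length* of the node $v$. The length of a path includes both ends. We identify a node set $U$ with the subgraph it induces; distances, balls and the diameter of $U$ are measured inside this subgraph. We put
$$\mathrm{vol}(U)=\sum_{v\in U}c_vy_v,\qquad \Phi(U)=\mathrm{vol}(U)\ln(1+\mathrm{vol}(U)).$$
The *gain* of replacing $U$ by disjoint subsets $U_1,\dots,U_k$ is $\Phi(U)-\sum_j\Phi(U_j)$. It is nonnegative, and gains add up under repeated replacement.

We fix
$$\delta=1/2000,\qquad r=\delta/4,\qquad \varepsilon=r/50 .$$
All constants hidden in $O(\cdot)$ are absolute. In Sections 3 to 5 we assume

$$y_v\le\varepsilon\ \text{ and }\ c_v\ge1/\varepsilon\ \text{ for all } v,\quad\text{and every node set of length at most } 1/2 \text{ is planar.}\tag{3}$$

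The reduction to this case is given at the end of Section 5. Deleting a node means putting it into $S$. It remains available for exhibiting a violation of (3).

We also double every edge, so that each edge lies on a cycle with two nodes. Doubling an edge, subdividing it by a node of length 0, or attaching a pendant node of length 0 does not change the problem.

## 3 Pieces of Small Diameter

All our cuts come from *sweeps*. Suppose each node $v$ has a closed interval $J_v\subseteq\mathbb R$, and adjacent nodes have intersecting intervals. Then $S_t=\{v: t\in J_v\}$ separates the nodes whose intervals lie left of $t$ from those whose intervals lie right of $t$, and
$$\int c(S_t)\,dt=\sum_v c_v|J_v| .$$
Hence every range of length $p$ contains a $t$ with $c(S_t)\le\frac1p\sum_v c_v|J_v|$. For a suitable $t_0$, the same bound holds for the union of the sets $S_t$, $t\in t_0+p\mathbb Z$. We always choose thresholds that are not ends of intervals, so nodes with $|J_v|=0$ are never deleted.

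The *sweep from $z$ in $A$* uses $J_v=[d(v)-y_v,\,d(v)]$, where $d(v)=\mathrm{dist}_A(z,v)$. Nodes at infinite distance lie right of every threshold.

The first lemma is the argument of [KPR93], together with the observation that the minor it produces is short.

**Lemma 1** *For $i=1,2,3$ let $z_i\in A_i$, $d_i=\mathrm{dist}_{A_i}(z_i,\cdot)$, $t_i\le2r$ and $A_{i+1}=\{v\in A_i: t_i<d_i(v)\le t_i+\varepsilon\}$. Then $A_4$ is covered by two balls of radius $r$ in $A_1$.*

*Proof.* Otherwise there are $a_1,a_2,a_3\in A_4$ at pairwise distance more than $50\varepsilon$ in $A_1$. Put $b^4_j=a_j$. For $i=3,2,1$ in turn, let $Q_{ij}$ be a shortest path in $A_i$ from $b_j^{i+1}$ to $z_i$. Let $T_{ij}$ be its initial part on which $d_i>t_i-5\varepsilon$. Then $y(T_{ij})\le7\varepsilon$.

We have $t_i\ge6\varepsilon$, since otherwise every $a_j$ is within $21\varepsilon$ of $z_i$. In particular $z_i\notin T_{ij}$. Let $b^i_j$ be the first node of $Q_{ij}$ with $d_i\le t_i-2\varepsilon$. It satisfies $d_i(b^i_j)>t_i-3\varepsilon$ and so lies on $T_{ij}$.

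The sets $M_j=\bigcup_iT_{ij}$ are connected. They are disjoint, because $a_j\in M_j$ and $y(M_j)\le21\varepsilon$. The sets $R_i=\bigcup_j(Q_{ij}\setminus T_{ij})$ are connected and adjacent to every $M_j$. They are disjoint, because $R_i\subseteq A_i\setminus A_{i+1}$.

Clearly $R_i$ misses $T_{kj}$ for $k\ge i$. Let $k<i$. The part of $T_{kj}$ in $A_{k+1}$ is a path that starts at $b^{k+1}_j$ and has length less than $2\varepsilon$. On this path, therefore, $t_{k+1}-5\varepsilon<d_{k+1}<t_{k+1}$. So it misses both $R_{k+1}$ and $A_{k+2}$, and hence it misses $R_i$.

We have found a $K_{3,3}$ minor of length at most $9(2r+\varepsilon)$, contrary to (3). □

**Lemma 2** *Let $U$ be connected with diameter more than $\delta$, and suppose that no ball of radius $r$ in $U$ has volume more than $\mathrm{vol}(U)/4$. Then there is a nonempty $S\subseteq U$ whose cost is at most a constant times the gain of replacing $U$ by the components of $U-S$.*

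*Proof.* Let $W=\mathrm{vol}(U)$. By (3), $W\ge200$. We refine $U$ in stages into pairwise nonadjacent *parts*. A part is *open* or *closed*, and closed parts are never changed. An open part $X$ has a *host* $A\supseteq X$. Initially $U$ is the only part; it is open and is its own host.

In a stage, every open part $X$ with host $A$ is processed as follows. Start with $X'=X$. Choose $z\in A$ to maximize the volume $m$ of the nodes of $X'$ within distance $r$ of $z$ in $A$.

If $m<1$, every component of $X'$ has length at most $r$. Otherwise it would contain a connected set of length between $r-\varepsilon$ and $r$, which lies in a ball of radius $r$ and has volume at least 1. So every component has volume at most $m<1$. These components become closed parts, and $X$ is finished.

If $m\ge1$, sweep from $z$ in $A$, considering only the nodes of $X'$. Let
$$\mu(t)=\sum_{v\in X'}c_v\,|J_v\cap(-\infty,t]| .$$
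Then $\mu'(t)=c(S_t)$ almost everywhere, $\mu(r)\ge m$ and $\mu(2r)\le\mathrm{vol}(X)$. Integrating $\mu'/\mu$ gives a $t\in(r,2r)$ with
$$c(S_t)\le \frac{\mu(t)}r\,\ln\frac{\mathrm{vol}(X)}m .$$
Delete $S_t$, and let $Y$ be the set of nodes of $X'$ left of $t$. Cut $Y$ by the same sweep with period $\varepsilon$, at cost at most $\mathrm{vol}(Y)/\varepsilon$. The nodes between consecutive thresholds $t'$ and $t'+\varepsilon$ form a new open part, with host $\{v\in A:t'<\mathrm{dist}_A(z,v)\le t'+\varepsilon\}$.

Since $\mu(t)\le\mathrm{vol}(Y\cup S_t)$, both cuts are paid for by charging each $v\in Y\cup S_t$ the amount
$$c_vy_v\Big(\frac1\varepsilon+\frac1r\ln\frac{\mathrm{vol}(X)}m\Big).$$
Now remove $Y\cup S_t$ from $X'$, choose a new $z$, and repeat.

Let $p_i(v)=\ln(1+\mathrm{vol}(X))$ if $v$ lies in the part $X$ after $i$ stages, and let $p_i(v)=0$ if $v$ has been deleted. The gain of the first $i$ stages is $E_i=\sum_vc_vy_v(p_0(v)-p_i(v))$.

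Suppose $v$ is charged in stage $i+1$ with the value $m$. After stage $i+3$, either $v$ is deleted, or it lies in a closed part, of volume less than 1, or it lies in an open part. By Lemma 1 and the choice of $z$, that open part has volume at most $2m$. In all cases $p_{i+3}(v)\le\ln(3m)$, so
$$\ln(\mathrm{vol}(X)/m)\le\ln3+p_i(v)-p_{i+3}(v).$$
Hence stage $i+1$ costs at most $\frac2\varepsilon(W+E_{i+3}-E_i)$.

In the first stage $m\le W/4$. So after three stages all parts have volume at most $W/2$, which gives $E_3\ge W/2$. The $E_i$ are bounded, so there is a least $j\ge1$ with $E_{3j+3}\le2E_{3j}$. Then $E_{3j}\ge2^{j-1}E_3\ge jW/2$. The nodes deleted in the first $3j$ stages form a set $S$ with
$$c(S)\le\tfrac2\varepsilon\,(3jW+3E_{3j+3})\le\tfrac{24}\varepsilon E_{3j}.$$
The components of $U-S$ refine the parts, so their gain is at least $E_{3j}>0$. In particular $S\neq\emptyset$. □

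**Lemma 3** *Every node set $U$ contains a set $S$ of nodes of positive length such that all components of $U-S$ have diameter at most $\delta$ and $c(S)=O(\mathrm{vol}(U)+\text{gain})$. Here the gain is that of replacing $U$ by these components.*

*Proof.* While some component $X$ has diameter more than $\delta$, apply Lemma 2 to it if possible. If this is not possible, some ball of radius $r$ has volume more than $\mathrm{vol}(X)/4$. Sweep from its center and cut at some $t\in(r,2r)$, at cost at most $\mathrm{vol}(X)/r$. The nodes left of $t$ form a component $Y$ of diameter at most $4r=\delta$, which is never touched again. The cut costs at most $4\,\mathrm{vol}(Y)/r$. So cuts of this kind cost $O(\mathrm{vol}(U))$ in total, and the other cuts are paid for by their gains. □

## 4 Inserting an Ear

**Definition 1** A *frame* $(C,B)$ consists of a cycle or a single node $C$ and a node set $B$ disjoint from $C$. For $T\subseteq B$, the graph $G(C,T)$ consists of $C$, the subgraph induced by $T$, and the edges between them. The set $T$ is *flat* if $G(C,T)$ has a plane drawing in which $C$, if it is a cycle, bounds the outer face. The frame is *locally flat* if every $T\subseteq B$ with $y(T)\le1/4$ is flat.

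The *attachments* of a set are its neighbours on $C$. Two pairs of nodes of a cycle *cross* if the four nodes are distinct and the pairs alternate. Two disjoint connected sets *cross* if they have crossing pairs of attachments. They *overlap* if they cross or have three common attachments. We use the classical facts about bridges of a cycle (see [BM08, Ch. 10]):

- A connected set $T$ is flat if and only if $G(C,T)$ is planar.
- A set is flat if and only if its components are flat and no two of them overlap.
- Two disjoint connected subsets of a flat set do not overlap.

**Lemma 4** *If $y(C)\le1/8$ and $B$ has diameter at most $\delta$, then $(C,B)$ is locally flat.*

*Proof.* Let $y(T)\le1/4$. By (3), each component of $T$ is flat. Any two components can be joined by a path in $B$ of length at most $\delta$. The resulting connected set is flat by (3), so the two components do not overlap. □

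**Definition 2** A *reduction* of $(C,B)$ consists of a set $S$ of nodes of positive length and of frames $(C_j,B_j)$, where $S,B_1,B_2,\dots$ are disjoint subsets of $B$. We require that
$$\Big(B\setminus\big(S\cup\textstyle\bigcup_jB_j\big)\Big)\cup\bigcup_jT_j$$
is flat in $(C,B)$ whenever each $T_j$ is flat in $(C_j,B_j)$. The reduction is *cheap* if
$$c(S)=O\Big(\mathrm{vol}(B)+\Phi(B)-\sum_j\Phi(B_j)\Big).$$

A bounded number of rounds of cheap reductions composes to a cheap reduction.

We need two facts on crossing pairs. A *chain* is a sequence of pairs in which consecutive pairs cross. A set of pairs is *linked* if any two of its members are joined by a chain inside the set. We will repeatedly use the following observation.

(∗) *Let $b$ and $b'$ be ends of members of a linked set. Then a pair $e$ that crosses $\{b,b'\}$ crosses a member of the set.*

Indeed, otherwise each member lies in one of the two closed arcs determined by $e$. Members in different arcs do not cross, so no chain leads from a member with end $b$ to a member with end $b'$.

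**Lemma 5** *Let $\mathcal E$ be a linked set of pairs with lengths in $[0,\delta]$. Let $D(e,f)$ be the least total length of a chain in $\mathcal E$ from $e$ to $f$, and let $d=D(e_0,\cdot)$ for some $e_0\in\mathcal E$. If $\mathcal Y\subseteq\mathcal E$ is linked and $\sigma<d\le\sigma+4\delta$ on $\mathcal Y$, then $D(e,f)\le29\delta$ for all $e,f\in\mathcal Y$.*

*Proof.* For $\sigma<3\delta$, use chains through $e_0$. Let $\sigma\ge3\delta$, and suppose that $e_1,e_3\in\mathcal Y$ have $D(e_1,e_3)>29\delta$. On a chain in $\mathcal Y$ from $e_1$ to $e_3$, let $e_2$ be the first pair with $D(e_1,e_2)>14\delta$. Then all three mutual distances exceed $14\delta$.

The set $\mathcal X=\{e:d(e)\le\sigma-2\delta\}$ is linked and contains $e_0$. On a shortest chain from $e_0$ to $e_i$, let $h_i$ be the last pair that crosses a member of $\mathcal X$. Then $\sigma-2\delta<d(h_i)\le\sigma-\delta$. So $h_i$ is not in $\mathcal Y$ and crosses no member of $\mathcal Y$. The subchain $M_i$ from $h_i$ to $e_i$ has length at most $7\delta$. Hence, for $i\ne j$, no member of $M_i$ equals or crosses a member of $M_j$. The set $\mathcal Y'=\mathcal Y\cup\bigcup_i(M_i-h_i)$ is linked, and none of its members equals or crosses a member of $\mathcal X$.

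Split common ends of pairs into nearby distinct points without creating crossings. By (∗) and linkedness, all ends of $\mathcal Y'$ lie in one open arc $I$ between consecutive ends of $\mathcal X$. Each $h_i$ crosses a member of $\mathcal X$ and a member of $\mathcal Y'$, so it has exactly one end in $I$. As the $h_i$ do not cross each other, one of them, say $h_2$, separates the other two. By (∗), $h_2$ crosses a member of the linked set $M_1\cup\mathcal Y\cup M_3$. This is a contradiction. □

A *crossing family* is a family of disjoint connected sets that is connected under the crossing relation. A *span* of a member is a pair of its attachments. A span is *active* if it crosses some span of the family.

**Lemma 6** *In a crossing family with at least two members, the following hold.*

*(a) If $e$ is an active span of a member $A$, then every attachment of $A$ is an end of the last pair of a chain of at most three active spans that starts at $e$.*

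*(b) The active spans form a linked set.*

*Proof.* (a) Let $e=\{a,a'\}$ cross the span $f$. Any other attachment $a''$ of $A$ is an end of $f$, or else $f$ crosses $\{a,a''\}$ or $\{a',a''\}$.

(b) Let $\mathcal C$ be a maximal linked set of active spans. If $\mathcal C$ contains a span of $A$, then by (a) all attachments of $A$ are ends of members of $\mathcal C$. By (∗), $\mathcal C$ then contains a span of every member that crosses $A$. So all attachments of the family are ends of members of $\mathcal C$. By (∗) again, $\mathcal C$ contains every active span. □

**Definition 3** Let $(C,B)$ be a frame. If $C$ is a cycle, an *ear* is a path $P$ with distinct ends on $C$ and with nonempty interior contained in $B$. Its ends divide $C$ into arcs $Q_1,Q_2$ with interiors $Q_1^\circ,Q_2^\circ$, and we put $Z_i=P\cup Q_i$. If $C$ is a node, an *ear* is a cycle $P$ through $C$ whose other nodes are in $B$, and we put $Z_1=Z_2=P$.

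**Lemma 7** *Let $(C,B)$ be locally flat, and let $P$ be an ear with $y(P)\le1/8$. Then there is a cheap reduction with $S\cap P=\emptyset$ in which the $B_j$ are the components of $B-P-S$. Each $B_j$ has diameter at most $\delta$, and $C_j\in\{Z_1,Z_2\}$ contains all neighbours of $B_j$ on $C\cup P$.*

*Proof.* Subdivide every chord of $C\cup P$ in $G(C,B)$ by a node of length 0. Such a node will be a flat component by itself, and we omit it from the output. Let $U=B\setminus P$.

Draw $C\cup P$ with two faces $F_1,F_2$ bounded by $Z_1,Z_2$. A *layout* of $T\subseteq U$ extends this drawing by $T$, the edges inside $T$, and the edges from $T$ to $C\cup P$, all placed in $F_1\cup F_2$ without crossings. By local flatness, every $T$ with $y(T)\le1/8$ has a layout. We will need layouts only for sets of length at most $72\delta<1/8$.

We say that $T$ *ties* two of its nodes if they lie in the same face in all layouts of $T$, or in different faces in all layouts of $T$. Ties persist in supersets, and they are transitive.

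If $P$ is a cycle, let $Z=P$. Otherwise close $P$ to a cycle $Z$ by a new node $\omega$, and regard all nodes of $U$ with a neighbour in $Q_1^\circ\cup Q_2^\circ$ as neighbours of $\omega$. Attachments now refer to $Z$, unless we say otherwise. Disjoint connected sets that overlap on $Z$ lie in different faces in every layout: if both were in $F_i$, contracting $Q_i^\circ$ would place them on the same side of $Z$.

A path *realizes* a pair $\{a,a'\}$ if its ends are adjacent to $a$ and $a'$. Two paths that realize crossing pairs either meet or overlap. In both cases their union ties any two of its nodes.

*Step 1: the cuts.* Apply Lemma 3 to $U$, and partition the resulting components into maximal crossing families. Consider a family $\mathcal F$ with at least two members. Let the length $\ell(e)\le\delta$ of a span be the least length of a path realizing it in a member of $\mathcal F$. Fix an active span $e_0$, and define $D$ and $d$ on the active spans as in Lemma 5.

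For an attachment $a$, let $\rho(a)$ be the least $d(e)$ over the active spans $e$ with end $a$. This is finite by Lemma 6. The sets $\{e:d(e)\le t\}$ are linked, so (∗) gives:

$$\text{if a span } e \text{ crosses } \{b,b'\} \text{ and } \rho(b),\rho(b')\le t, \text{ then } d(e)\le t+\ell(e).\tag{4}$$

For a node $v$ of a member $A$ and an attachment $a$ of $A$, let $\ell(a,v)$ be the least length of a path in $A$ from a neighbour of $a$ to $v$. Put
$$f(v)=\max_a\big(\rho(a)-2\ell(a,v)\big),\qquad J_v=[f(v),\,f(v)+2y_v],$$
where $a$ ranges over the attachments of $A$. For adjacent $u,v$ we have $f(u)\le f(v)+2y_v$, so these intervals define a sweep. Moreover,

$$\rho(a)\le\max J_v\quad\text{whenever } v \text{ is adjacent to } a.\tag{5}$$

In every such family, cut this sweep with period $\delta$. The total cost is at most $2\,\mathrm{vol}(U)/\delta$. Then apply Lemma 3 to each remaining component, and call the final components *pieces*. The set $S$ of all deleted nodes satisfies the bound in Definition 2.

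*Step 2: if a path $v_1,\dots,v_k$ in a member of $\mathcal F$ realizes a pair that crosses $\{b,b'\}$, and $\rho(b),\rho(b')\le t$, then $f(v_i)\le t$ for some $i$.*

Let the pair be $\{a_0,a_{k+1}\}$, with $a_0$ adjacent to $v_1$ and $a_{k+1}$ adjacent to $v_k$. Put $r_0=r_{k+1}=0$. If the claim fails, then for $1\le i\le k$ there is an attachment $a_i$ with $\rho(a_i)>t+2r_i$, where $r_i=\ell(a_i,v_i)$.

None of $a_0,\dots,a_{k+1}$ equals $b$ or $b'$. So some span $e=\{a_i,a_{i+1}\}$ crosses $\{b,b'\}$, and $\ell(e)\le r_i+r_{i+1}$. Choose $j\in\{i,i+1\}\cap\{1,\dots,k\}$ with $r_j$ largest. By (4), $\rho(a_j)\le d(e)\le t+2r_j$, a contradiction.

*Step 3: any two nodes in a crossing family of pieces are tied by a subset of $U$ of length at most $33\delta$.*

A crossing family $\mathcal G$ of pieces lies within the members of one family $\mathcal F$ from Step 1. If $\mathcal F$ or $\mathcal G$ has only one member, a path of length at most $\delta$ will do.

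Otherwise the intervals of each piece lie in one window $(t,t+\delta)$ between consecutive thresholds. By (5) and Step 2, crossing pieces have the same window. So all of $\mathcal G$ has one window $(t,t+\delta)$.

Let $\mathcal Y$ be the set of active spans of $\mathcal G$. It is linked by Lemma 6(b), and its members are active spans of $\mathcal F$. Let $e\in\mathcal Y$. By (4) and (5), $d(e)\le t+2\delta$. On the other hand, $e$ is a span of a member of $\mathcal F$ that contains a node with $f>t$. This member has an attachment $a$ with $\rho(a)>t$. Lemma 6(a) gives $\rho(a)\le d(e)+2\delta$, so $d(e)>t-2\delta$. By Lemma 5, $D\le29\delta$ on $\mathcal Y$.

Now let $u$ and $u'$ be the two nodes. In the piece of $u$, take a connected set of length at most $2\delta$ that contains $u$ and a path realizing a member of $\mathcal Y$. This member crosses some $g\in\mathcal Y$. Do the same for $u'$, obtaining $g'$. Add shortest paths realizing the spans of a shortest chain from $g$ to $g'$. The union ties $u$ and $u'$ and has length at most $33\delta$.

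*Step 4: choosing the faces.* Partition the pieces into *classes*, the components of the overlap relation on $Z$. Two pieces that overlap without crossing have exactly the same three attachments, and so they cross the same pieces. Hence a class is a crossing family, or else all its pieces have the same three attachments. In the second case, nodes of different pieces are tied by two trees of length at most $3\delta$ each. So the conclusion of Step 3 holds for every class.

A piece is *anchored at $i$* if it has a neighbour in $Q_i^\circ$. No piece is anchored at both 1 and 2, since it would contain a path of length at most $\delta$ that has no layout. In each piece $A$ choose a node $u_A$, adjacent to $\omega$ if possible. In each class choose a piece $R$, anchored if possible. Give $R$ the side $i$ if it is anchored at $i$, and the side 1 if it is not anchored.

For each piece $A$ of the class, take a set $T_A$ of length at most $33\delta$ that ties $u_A$ and $u_R$. Give $A$ the side of $R$ if these nodes lie in the same face in the layouts of $T_A$, and the other side otherwise. A piece anchored at $i$ thus receives the side $i$.

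Suppose two pieces $A,A'$ with side $i$ overlap on $Z_i$. They contain connected sets $T\ni u_A$ and $T'\ni u_{A'}$, each of length at most $3\delta$, that overlap on $Z_i$.

- If both pieces are anchored, then $T$ and $T'$ both lie in $F_i$ in every layout of $T\cup T'$. This is impossible.
- Otherwise $T$ and $T'$ also overlap on $Z$, so $A$ and $A'$ belong to the same class. In a layout of $T\cup T'\cup T_A\cup T_{A'}$, the ties put $T$ and $T'$ in the same face. This is again impossible.

For a piece $B_j$ with side $i$, put $C_j=Z_i$. Flat subsets of the pieces with side $i$ can be drawn together in $F_i$, because these pieces do not overlap on $Z_i$. So we have a reduction. □

## 5 Halving a Frame

We now show that a constant number of ears suffices to halve the volume. The first lemma serves to keep cycles short.

**Lemma 8** *Let $C$ be a cycle with $y(C)\le L$, and let $A$ be a set of at least two of its nodes. Then two nodes of $A$ divide $C$ into arcs $Q_1,Q_2$ such that $y(Q_1^\circ)\le 2L/3$, and either $y(Q_2^\circ)\le2L/3$ or $Q_2^\circ\cap A=\emptyset$.*

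*Proof.* If an arc between consecutive nodes of $A$ has an interior of length at least $L/3$, take it as $Q_2$. Otherwise walk around $C$ from some $s\in A$, adding up the lengths of the nodes after $s$. Stop at the first node of $A-s$ at which the sum is at least $L/3$, or at the last node of $A-s$ if there is none. Take the traversed arc as $Q_1$. □

**Lemma 9** *Let $B$ be connected with at least two nodes. Then $B$ contains a subgraph $X$ with $y(X)\le40\delta$ such that no ball of radius $\delta$ in $B-X$ has volume more than $\mathrm{vol}(B)/2$. The subgraph $X$ is a cycle, or a cycle with one additional path joining two of its nodes.*

*Proof.* A *center* for $X\subseteq B$ is a node whose ball of radius $\delta$ in $B-X$ has volume more than $\mathrm{vol}(B)/2$. Any two such balls intersect. Let $N(X)$ be the set of nodes within distance $3\delta$ of a center in $B-X$. Then:

(i) If $N(X)$ is nonempty, it has diameter at most $8\delta$.

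(ii) If $X\subseteq X'$, then $N(X')\subseteq N(X)\setminus X'$.

(iii) If $X'\subseteq X$, $N(X)\ne\emptyset$, and no node of $X\setminus X'$ has a neighbour in $N(X)$, then $N(X')=N(X)$.

Only (iii) needs an argument. Every walk of length at most $3\delta$ in $B-X'$ that starts at a center $z$ for $X$ avoids $X$. If $z'$ is a center for $X'$, its ball meets that of $z$. So every path of length at most $\delta$ from $z'$ in $B-X'$ is part of such a walk. Hence $z'$ is a center for $X$, and (iii) follows.

We maintain a cycle $H$ with $y(H)\le30\delta$, starting from a cycle with two nodes. If $N(H)=\emptyset$, we are done. Otherwise we either finish or find a new cycle for which $N$ is strictly smaller. Let $A$ be the set of nodes of $H$ with a neighbour in $N(H)$.

Suppose $|A|\le1$. By (iii), $N(A)=N(H)$. Take a cycle with two nodes that contains $A$ and a node of $N(H)$. By (ii), it has a smaller set $N$.

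Suppose $|A|\ge2$. Apply Lemma 8 with $L=30\delta$. Join the two nodes obtained by a path $P$ with nonempty interior in $N(H)$ and $y(P)\le9\delta$. Let $X=H\cup P$. If $N(X)=\emptyset$, we are done.

Otherwise $N(X)$ does not have neighbours in both $Q_1^\circ$ and $Q_2^\circ$. If it did, take a shortest path $R$ in $N(X)$ between neighbours of these two sets, and a shortest path in $N(H)$ from $R$ to the interior of $P$. Together with $X$ they contain a $K_{3,3}$ minor of length at most $55\delta$, contrary to (3).

So we can choose $i$ such that $Q_i^\circ$ has no neighbour in $N(X)$ and $y(Q_{3-i}^\circ)\le20\delta$; if $Q_2^\circ\cap A=\emptyset$, take $i=2$. The cycle $P\cup Q_{3-i}$ has length at most $29\delta$. By (iii) and (ii), its set $N$ equals $N(X)$ and is smaller than $N(H)$. □

To insert $X$ by ears, we must connect it to the frame by two short disjoint paths. If this fails, a cheap deletion creates a cut node.

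**Lemma 10** *Let $Q$ be a path between distinct nodes $s$ and $s'$ of a graph $H$ with doubled edges. Then there are a set $S$ of nodes of positive length outside $Q$, with $c(S)\le\mathrm{vol}(H)/\delta$, and a node $q\in Q-s$ such that*

*(a) $q=s'$, or $S\cup\{q\}$ separates $s$ from $s'$, and*

*(b) $H-S$ contains a cycle through $s$ and $q$ of length at most $y(Q)+\delta$.*

*Proof.* Let $Q=q_0,\dots,q_k$ with $q_0=s$. A *jump* from $i$ to $j>i$ is a path from $q_i$ to $q_j$ with no inner node on $Q$. Its *price* is the length of its interior, and it *covers* the indices strictly between $i$ and $j$. Let $\lambda(j)\in[0,\infty]$ be the least total price of a set of jumps covering $1,\dots,j-1$. Then $\lambda(1)=0$ and $\lambda$ is nondecreasing. A jump from $i$ to $j$ of price $\pi$ gives $\lambda(j)\le\lambda(i+1)+\pi$.

For $v\notin Q$, let $g(v)$ be the minimum of $\lambda(i+1)+y(R)$ over all $i<k$ and all paths $R$ in $H-Q$ from a neighbour of $q_i$ to $v$. The intervals $[g(v)-y_v,g(v)]$ define a sweep of $H-Q$. Choose $t\in(0,\delta)$, different from all $\lambda(j)$, with $c(S_t)\le\mathrm{vol}(H)/\delta$. Let $S=S_t$. Let $j$ be largest with $\lambda(j)<t$, and let $q=q_j$.

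If (a) fails, then $H-S$ contains a jump from some $i<j$ to some $j'>j$. It has an inner node, since otherwise $\lambda(j')\le\lambda(i+1)<t$. Its first inner node $v$ has $g(v)-y_v\le\lambda(i+1)<t$. So all its inner nodes lie left of $t$, and the last one, $u$, has $g(u)<t$. The index $i'$ attaining $g(u)$ has $\lambda(i'+1)<t$, so $i'<j$. We obtain a jump from $i'$ to $j'$ which shows $\lambda(j')\le g(u)<t$. This contradicts the choice of $j$.

For (b), take a minimal set of jumps attaining $\lambda(j)$. If one of them starts at $i$, then the others cover $1,\dots,i$. Hence its inner nodes have $g\le\lambda(j)<t$ and avoid $S$. In the union of $Q$ and these jumps, no single node separates $s$ from $q$. Menger's theorem gives the cycle if $s$ and $q$ are not adjacent, and a doubled edge gives it if they are. □

From here on $y$ satisfies (1) as well as (3). A frame is *good* if $y(C)\le100\delta$ and $B$ has diameter at most $\delta$.

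**Lemma 11** *Every good frame $(C,B)$ with $y(B)>\delta$ has a cheap reduction to good frames $(C_j,B_j)$ with $\mathrm{vol}(B_j)\le\mathrm{vol}(B)/2$.*

*Proof.* If $B$ has no attachment, replace $C$ by a new pendant node of length 0. Let $X$ be given by Lemma 9.

A *scaffold* of a frame $(C',B')$ is a subgraph of $G(C',B')$ obtained from $C'$ in at most three steps. The first step adds an ear. Each later step adds a path that meets the current graph exactly in its two distinct ends. We allow zero steps.

*Step 1: splitting at cut nodes.* We reduce $(C,B)$, at cost at most $2\,\mathrm{vol}(B)/\delta$, to at most three frames $(C',B')$. In each of them $C'$ is $C$ or a single node, and there is a scaffold of length at most $142\delta$ that contains $X\cap B'$.

Add to $G(C,B)$ a node $s$ joined to all nodes of $X$ and a node $s'$ joined to all nodes of $C$. In this step, give length 0 to $s$, $s'$ and the nodes of $X\cup C$ when applying Lemma 10, so that they are not deleted. There is an $s$–$s'$ path $Q$ of length at most $\delta$. Apply Lemma 10 to it.

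If $q=s'$, the cycle in (b) contains two disjoint paths from $X$ to $C$ that meet $X\cup C$ only in their ends. With $X$ and $C$ they form a biconnected graph of cyclomatic number at most 4. An open ear decomposition starting from $C$ shows that this graph is a scaffold.

If $q\ne s'$, let $B_2\subseteq B$ be the set of nodes of $B$ reachable from $s$ without meeting $S\cup\{q\}$, and let $B_1=B\setminus(S\cup B_2)$. After deleting $S$, the only neighbour of $B_2$ in $G(C,B)$ is $q$. A planar graph attached at one node can be drawn in any face at that node. So $(C,B)$ reduces to $(C,B_1)$ and $(q,B_2)$, and $X-q\subseteq B_2$.

- If $q\notin X$, then (b) gives two paths from $q$ to $X$ that share only $q$. With $X$ they form a biconnected graph of cyclomatic number at most 3, which is a scaffold of $(q,B_2)$. For $(C,B_1)$ we take the scaffold $C$.
- If $q\in X$, then $X$ is a scaffold of $(q,B_2)$, and $X\cap B_1=\{q\}$. Apply Lemma 10 again, in $G(C,B_1)$ plus $s'$, to the part of $Q$ from $q$ to $s'$. Let $q'$ be the node obtained. If $q'=s'$, the cycle contains an ear through $q$, which gives a scaffold. Otherwise split at $q'$ as before. The cycle through $q$ and $q'$ is an ear of the frame rooted at $q'$. The remaining frame misses $X$ and gets the scaffold $C$.

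In the original lengths, each scaffold has length at most $y(C)+y(X)+2\delta\le142\delta$.

*Step 2: inserting the scaffolds.* Consider one of these frames $(C',B')$ and its scaffold $\Gamma$. Let $y'$ agree with $y$, except that it is 0 on $\Gamma$. As $y$ satisfies (1) and $y(\Gamma)<1/2$, the function $y'$ satisfies (3). The frame is locally flat for $y'$. This is immediate if $C'$ is a node, and otherwise it follows from Lemma 4 applied to $(C,B)$.

If $\Gamma=C'$, apply Lemma 3 to $B'$. Two overlapping components would contain overlapping connected sets of total length at most $6\delta$, contrary to local flatness. So the components, each framed by $C'$, form a cheap reduction.

Otherwise take the steps of $\Gamma$ in order and insert them by Lemma 7, using $y'$. Skip paths with empty interior. No node of $\Gamma$ is deleted. So the interior of the next path lies in one current set $B_j$, and by Lemma 7 its ends lie on $C_j$. It is therefore an ear of $(C_j,B_j)$, and this frame is locally flat by Lemma 4.

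The final sets $B_j$ miss $\Gamma$, so $y'=y$ on them. Since $y'\le y$, the reduction is also cheap for $y$. Each $B_j$ misses $X$ and has diameter at most $\delta$. By the choice of $X$, $\mathrm{vol}(B_j)\le\mathrm{vol}(B)/2$. Also $y(C_j)\le142\delta$.

*Step 3: shortening the cycles.* If $B_j$ has at most one attachment, replace $C_j$ by a single one of its nodes, taking the attachment if there is one. Otherwise apply Lemma 8 to the attachments, with $L=142\delta$. Join the two nodes obtained by an ear $P$ with $y(P)\le2\delta$, and insert it by Lemmas 4 and 7.

Now $y(Z_1)\le\frac23\cdot142\delta+2\delta\le100\delta$. Either the same bound holds for $Z_2$, or $Q_2^\circ$ contains no attachment. In the second case, the sets framed by $Z_2$ have all their attachments on $P$. For them, flatness in $Z_2$ is equivalent to flatness in $Z_1$, so we frame them by $Z_1$. All resulting frames are good. □

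*Proof of Theorem 1.* Let $\Lambda=y(G)$ and $\beta=c^Ty$. If $\beta=0$, let $S$ be the support of $y$. Otherwise use the costs
$$c'_v=(1+\Lambda c_v/\beta)/\varepsilon ,$$
for which the total volume is $W=2\Lambda/\varepsilon$. Put all nodes with $y_v>\varepsilon$ into $S$ and remove them from $G$. This costs at most $W/\varepsilon$, and now (3) holds.

Apply Lemma 3 to all remaining nodes. Each component, together with a new pendant node of length 0, is a good frame. If a good frame has $y(B)\le\delta$, then $B$ is flat by Lemma 4. Apply Lemma 11 recursively to all other frames. By Definition 2, the graph that remains after all deletions is planar.

A frame with $y(B)>\delta$ has volume more than 1, so the recursion has depth $O(\log(2+W))$. The sets $B$ at any one depth are disjoint, so the volume terms contribute $O(W)$ per depth. The gains sum to at most $W\ln(1+W)$. Hence $c'(S)=O(W\log(2+W))$, and
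$$c(S)\le\frac{\varepsilon\beta}{\Lambda}\,c'(S)=O\big(\beta\log(2+\Lambda)\big).\qquad\square$$

## 6 Algorithm

We do not need an exact separation routine for (1). The rounding procedure itself supplies the cutting planes, a device used for instance in [CFLP00].

**Theorem 3** *There is a deterministic polynomial time algorithm that, given a graph with nonnegative rational edge or node costs, finds a planarizing set of cost $O(\log n)\,\tau^*$. For unit costs, the set has size $O(\tau^*\log(2+\tau^*))$.*

*Proof.* The construction in Sections 3 to 5 takes polynomial time for rational $y$. The functions $d$, $\rho$, $f$, $\lambda$ and $g$ are found by shortest path computations. Each sweep has polynomially many combinatorially different thresholds, and we try them all. Logarithms are needed only to a constant relative accuracy. Lemma 2 uses $O(\log(2+W))$ stages, and the loops in Lemmas 3 and 9 remove at least one node from a set in each iteration. The recursion has logarithmic depth, with disjoint sets at each depth.

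Now run the construction on an arbitrary $y$ satisfying (2). Each conclusion drawn from (1) can be tested, and its failure exhibits an explicit node set of length less than 1 that is nonplanar. In Lemmas 1 and 9 this set is the $K_{3,3}$ minor. In all other places we obtain a short set that is not flat, and the proof of Lemma 4 converts it into a nonplanar set. So in polynomial time we obtain either a set $S$ as in Theorem 1 or a violated inequality (1).

Delete the elements of cost 0 and scale the other costs to positive integers. We may assume that the graph is nonplanar, so that $\tau^*\ge1$. For $\beta=1,2,4,\dots$ run the ellipsoid method on the system (1), (2), $c^Ty\le\beta$. Given a separation oracle, this method decides in oracle-polynomial time whether a rational polytope with inequalities of bounded encoding length is empty [GLS88]. We check (2) and $c^Ty\le\beta$ directly, and otherwise use the rounding procedure as the oracle.

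We stop as soon as the procedure returns a set $S$. If it never does so for some $\beta$, then all queries are answered by violated inequalities, and the method proves that $\beta<\tau^*$. So we stop at some $\beta\le2\tau^*$. Since $y(G)\le\min(n^2,\beta)$, Theorem 1 gives both bounds. □

## 7 Planarizing Augmentation

In this section graphs are simple and have $n\ge3$ nodes. Let $\mathrm{opt}$ be the least number of edge deletions and insertions that turn $G$ into a planar biconnected graph on the same node set.

Call a block of a planar graph a *link* if it contains exactly two cut nodes and stays planar when they are joined by an edge.

**Lemma 12** *Let $H$ and $H^*$ be planar graphs on the same nodes, where $H^*$ is biconnected and $H$ is not. Let $M$ be the set of ends of the edges in which they differ. Then every block of $H$ that has at most two cut nodes and is not a link contains a node of $M$ that is not a cut node.*

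*Proof.* Suppose a block violates this. If it has at most one cut node, then $H^*$ is not biconnected. Suppose it has two cut nodes $u,v$. They are not adjacent, as the block is not a link. So the block is a subgraph of $H^*$, attached to the rest of $H^*$ only at $u$ and $v$. By biconnectivity, $H^*$ contains a $u$–$v$ path outside the block. Then $H^*$ is not planar. □

**Theorem 4** *The minimum planarizing 2-augmentation problem has a deterministic polynomial time approximation algorithm with ratio $O(\log(2+\mathrm{opt}))$, and hence with ratio $O(\log n)$.*

*Proof.* For unit edge costs, $\tau^*\le\mathrm{opt}$. So Theorem 3 gives a set $S$ of $O(\mathrm{opt}\log(2+\mathrm{opt}))$ edges such that $H=G-S$ is planar. If $H$ is biconnected, we are done. Otherwise apply Lemma 12 with an optimum solution $H^*$, so that $|M|\le2(|S|+\mathrm{opt})$.

The block-cutnode forest of $H$ has at most $|M|$ nodes of degree at most 1. So its nodes of degree at least 3 have total degree $O(|M|)$. It also has at most $|M|$ blocks of degree 2 that are not links. Removing all these nodes from the forest leaves $O(|M|)$ paths whose blocks are links.

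For each such path with at least two blocks, join the outer cut nodes of its first and last block. This merges its blocks into one planar block. The graph is now planar and has $O(|M|)$ blocks. Connect its components by $O(|M|)$ further edges.

While there is a cut node $z$, take two edges $zu$ and $zv$ from different blocks that are consecutive in a plane embedding, and add $uv$. This keeps the graph planar and decreases the number of blocks. In total we add $O(|M|)$ edges. □

The branch and cut algorithm of [Mut95] for this problem combines inequalities for the planar subgraph polytope $\mathcal{PLS}(K_n)$ with inequalities for the biconnected spanning subgraph polytope $2\text{-}\mathcal{NCS}(K_n)$. The number of changed edges is
$$z(x)=\sum_{e\in E}(1-x_e)+\sum_{e\notin E}x_e .$$
In contrast to Theorem 1, even complete descriptions of both polytopes can give a very weak bound.

**Theorem 5** *For every $k\ge9$ there is a planar graph on $6k+1$ nodes with $\mathrm{opt}\ge k/2$ and a point $x\in\mathcal{PLS}(K_n)\cap2\text{-}\mathcal{NCS}(K_n)$ with $z(x)=14$.*

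*Proof.* Let $G$ be a chain of $k+2$ blocks. The first and last are wheels with $k$ rim nodes, attached at their hubs. The others are copies of $K_5$ minus an edge $uv$, attached at $u$ and $v$. These $k$ blocks are not links, so Lemma 12 gives $\mathrm{opt}\ge k/2$.

Let $F$ be a perfect matching between the two rims, and let $x=(1-\frac1k)\chi^E+\frac1k\chi^F$. Both $E$ and $F$ are planar, so $x\in\mathcal{PLS}(K_n)$. Since $|E|=13k$, we have $z(x)=14$.

For $i=1,\dots,k$, obtain $H_i$ from $G$ as follows. Add the $i$-th edge of $F$. In each wheel delete the rim edge $(i,i+1)$ and the spoke at rim node $i+2$, with indices modulo $k$. If $i\le9$, also delete the $i$-th edge of every middle block. Each block stays biconnected, so $H_i$ is biconnected. The average of the incidence vectors of the $H_i$ is $x$, and so $x\in2\text{-}\mathcal{NCS}(K_n)$. □

By Theorem 2, an approximation ratio $o(\log n)$ for planarization needs a lower bound stronger than $\tau^*$. We do not settle whether such a ratio is attainable for arbitrary costs.
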